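# Learning the Pauli Transfer Matrix From the Two Ends of a Quantum Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

With a quantum memory, all entries of the Pauli transfer matrix of an arbitrary $n$-qubit channel can be estimated to fixed accuracy from $\mathcal O(n)$ queries. The known efficient protocols rely on entangling operations between the input side and the output side. When the channel connects two distant laboratories, they thus presuppose a second, trusted quantum channel next to the unknown one.

We show that the second channel is unnecessary. For every fixed accuracy $\varepsilon$, a sender and a receiver who share no entanglement and otherwise communicate only classically can learn all entries, with their signs, from polynomially many queries, namely $(2n)^{\mathcal O(\varepsilon^{-6})}$. The proof rests on a dichotomy for arbitrary bipartite states: either the large Pauli expectation values fit into polynomially many local measurement settings, or two copies of the state can be converted into an entangled pair of qubits. In the second case, the learner distills the missing connection from the channel it is learning. The result extends to Pauli shadow tomography of states shared among any fixed number of laboratories. We also show that both ends need a quantum memory, and that the degree of the polynomial in the dichotomy must grow as $\varepsilon\to0$.

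## 1 Introduction

The Pauli transfer matrix (PTM) of an $n$-qubit channel $\mathcal N$ has the $16^n$ entries $2^{-n}\operatorname{tr}[\sigma_a\mathcal N(\sigma_b)]$, where $\sigma_a$ and $\sigma_b$ range over the Pauli strings. Caro [Car22] showed that $\mathcal O(n/\varepsilon^4)$ copies of the Choi state suffice to estimate all of them to accuracy $\varepsilon$, whatever the channel. Learners without quantum memory need $\Omega(4^n/\varepsilon^2)$ queries. The efficient protocol applies Pauli shadow tomography [HKP21] to the Choi state, a subroutine that has since been improved in several respects [KGKB24, CGY24, GPS+26, Li26].

All of these protocols treat the Choi state as an object in a single laboratory. This is appropriate for a gate in a processor. For a communication channel, one half of the Choi state stays with the sender and the other arrives at the receiver. Reuniting the halves requires a reliable quantum connection, and the purpose of testing $\mathcal N$ may well be to establish such a connection in the first place.

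Without that connection, the best available bounds are, to our knowledge, exponential. For example, measuring in mutually unbiased bases at both ends takes $\mathcal O(n4^n/\varepsilon^2)$ queries. One might hope to use $\mathcal N$ itself as the connection, but $\mathcal N$ is unknown, and its Choi state may be entangled without being distillable. We therefore ask:

> ***(1)** Can the PTM of an arbitrary channel be learned efficiently if the channel is the only quantum connection between its two ends?*
>
> ***(2)** When do large PTM entries force a channel to distribute distillable entanglement?*

### 1.1 Overview of the Results

Our main result answers Question (1) affirmatively for every fixed accuracy. It makes no assumption on the channel.

**Theorem 1.1** (PTM learning from the two ends). *Let $\varepsilon,\delta\in(0,1)$. Using local operations, two-way classical communication, and no prior entanglement, the sender and the receiver of an unknown $n$-qubit channel can estimate all entries of its PTM to accuracy $\varepsilon$, with probability at least $1-\delta$, from*
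$$(2n)^{\mathcal O(\varepsilon^{-6})}\log(2/\delta)$$
*queries.*

So the exponential advantage of quantum memory found in [Car22] persists when the memory is split between two sites. The protocol uses only Clifford gates and Pauli measurements.

To state our answer to Question (2), call a set of Pauli strings on a bipartite system *locally commuting* if their parts commute in each laboratory separately. Such a set can be read out in one local measurement setting.

**Theorem 1.2** (Large Pauli correlations are locally compatible or distillable). *Let $\rho$ be a state of $m$ qubits shared between two laboratories, and let $\varepsilon\in(0,1)$. At least one of the following holds:*

1. *The Pauli strings $\sigma$ with $|\operatorname{tr}[\sigma\rho]|\ge\varepsilon$ can be partitioned into $m^{\mathcal O(\varepsilon^{-6})}$ locally commuting sets.*
2. *Local stabilizer operations and classical communication convert $\rho^{\otimes2}$, without postselection, into a pair of qubits whose fidelity with an EPR pair is at least $\frac12+\frac{\varepsilon^3}{48}$.*

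In particular, the first alternative holds for every bound entangled state.

We obtain Theorem 1.1 from a more general statement, which also covers channels with several senders and receivers.

**Theorem 1.3** (Distributed Pauli shadow tomography). *Let $\rho$ be an unknown $m$-qubit state whose qubits are divided among $r\ge2$ laboratories. Using local stabilizer operations and classical communication, they can estimate all $4^m$ Pauli expectation values of $\rho$ to accuracy $\varepsilon$, with probability at least $1-\delta$, from*
$$r^{\mathcal O(r)}\,(2^rm)^{\mathcal O(\varepsilon^{-6})}\log(2/\delta)$$
*copies.*

Two limitations complement these results. If either end has no quantum memory, then $\Omega(2^n/\varepsilon^2)$ queries are needed (Proposition 6.1). And the exponent in Theorem 1.2 must be at least of order $\log(1/\varepsilon)$, even if the second alternative may use any number of copies (Proposition 6.2).

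Our bounds are polynomial for fixed $\varepsilon$, but the degree is large and we have not optimized it. We do not obtain a bound polynomial in $n$ and $1/\varepsilon$ jointly. For fixed $\varepsilon$, the classical computation takes time $2^{\mathcal O(n)}$, which is polynomial in the size of the PTM.

### 1.2 Techniques and Proof Overview

**The difficulty lies in the signs.** A Bell measurement on two Choi states is a product of measurements at the two ends, and it reveals the magnitudes of all entries [HKP21]. Existing methods for the signs exploit that observables with large expectation values are fairly compatible on the joint system. Their parts at one end need not be. For the identity channel, all $4^n$ operators $\sigma_a^\top\otimes\sigma_a$ have expectation value one, and covering them takes at least $2^n$ local settings. In this example the channel itself supplies entanglement. We show that it does so whenever too many settings are needed.

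**Distillation by an incomplete Bell measurement.** Fix a string $\sigma_v$ and two groups of strings $\sigma_u$ that are correlated with it. Those in the first group commute with $\sigma_v$ at both ends, and those in the second anticommute with it at both ends. Suppose that the averages of $\sigma_u\otimes\sigma_u$ over the two groups nearly agree in a typical shot.

The laboratories perform only the part of the Bell measurement that commutes with $\sigma_v\otimes\mathbb 1$, and each keeps one qubit. The agreement of the averages lets them predict one parity of these two qubits, while $\sigma_v$ gives a correlation in a conjugate basis. Together these correlations make the pair entangled.

**Counting commutation patterns.** We split the large strings into polynomially many sets, each correlated with a short spanning list. We then tabulate how each string commutes locally with each member of its list. Strings with equal rows commute locally, so few distinct rows mean few settings.

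If there are many distinct rows, the Sauer–Shelah lemma gives $k$ columns on which all $2^k$ combinations occur. Each of these columns divides the corresponding strings into two groups. By Bessel's inequality, one of the $k$ divisions has nearly equal averages, as distillation requires. With more than two laboratories, we repeat this argument modulo the patterns that previously distilled states can already cancel.

### 1.3 Related Work

**Pauli shadow tomography.** Huang, Kueng, and Preskill [HKP21] learn signs by gentle measurements on many copies. King, Gosset, Kothari, and Babbush [KGKB24] and Chen, Gong, and Ye [CGY24] instead compare the unknown state with a known mimicking state. Li [Li26] gives a polynomial-time two-copy protocol for arbitrary lists of Paulis. General shadow tomography of $M$ observables is now possible with $\mathcal O(\log^2(M)/\varepsilon^2)$ copies [GPS+26]. Each of these methods in general requires entangling operations across a given cut.

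Closest to our argument is the coloring method of [KGKB24, Lemmas 8 and 11]. It uses an uncertainty relation and a theorem of Gyárfás to partition the large strings into $m^{\mathcal O(\varepsilon^{-2})}$ *globally* commuting sets, and our Lemma 4.1 is in the same spirit. The identity channel shows that no such unconditional bound holds for locally commuting sets.

**Learning quantum channels.** An entangled reference gives an exponential advantage for Pauli channels [CZSJ22], and [Car22, Remark 5.11] draws the corresponding conclusion about auxiliary systems for PTM learning. Our protocol does use an auxiliary system, but that system never leaves the sender. Subramanian, Kwon, and Jiang [SKJ26] study how many ancilla-assisted parallel queries are needed to learn the absolute values of transfer matrix entries for qudits and bosonic modes.

**Distributed learning and distillation.** In distributed inner product estimation [ALL22] and distributed property testing [DSW26], different parties hold whole states. Here, every copy is itself divided. Tomography of a divided state by local operations and classical communication appears in work on universal distillation [TMGL26], at a cost polynomial in the dimension. Conversely, distillation statistics have been used to estimate Bell-diagonal parameters [CMB+26].

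We borrow two tools from entanglement theory: the recurrence protocol of [BBP+96], and the use of shared entanglement to cancel anticommutation, as in entanglement-assisted codes [BDH06].

### 1.4 Summary and Directions for Future Work

At fixed accuracy, efficient PTM learning needs a quantum memory at each end of the channel, but no quantum connection besides the channel itself. Several questions remain open.

- Are $\operatorname{poly}(n,1/\varepsilon)$ queries enough? By Proposition 6.2, a better analysis of Theorem 1.2 alone cannot establish this.
- Does a polynomial bound hold for any number of laboratories, for instance with one qubit in each?
- Is two-way communication necessary?
- What happens for the general unitary operator bases of [Car22, Appendix B]? Our proof uses the Pauli commutation relations throughout.

### 1.5 Structure of the Paper

Section 2 fixes notation and the learning model. Section 3 contains the quantum subroutines. Section 4 proves Theorem 1.2, and Section 5 proves Theorems 1.1 and 1.3. Section 6 presents the two limitations, one of which is proved in Appendix A.

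## 2 Preliminaries

### 2.1 Pauli Operators, Commutation Patterns, and Links

We label $m$-qubit Pauli strings by $x\in\mathbb F_2^{2m}$, so that $\sigma_x\sigma_y$ is proportional to $\sigma_{x+y}$, and we write $\rho(x)=\operatorname{tr}[\sigma_x\rho]$. A Pauli operator is a Pauli string times a phase. If the qubits are divided among $r$ laboratories, its *part* in laboratory $i$ is the Pauli string it applies there. When several copies of a state are used, each laboratory holds its share of every copy.

**Definition 2.1** (Commutation pattern). The pattern $c(P,Q)\in\mathbb F_2^r$ of two Pauli operators has $i$-th entry $1$ exactly if their parts in laboratory $i$ anticommute. We abbreviate $c(x,y)=c(\sigma_x,\sigma_y)$. A family is *locally commuting* if all its pairwise patterns vanish.

Patterns satisfy
$$c(P,P)=0,\qquad c(P,Q)=c(Q,P),\qquad c(PP',Q)=c(P,Q)+c(P',Q).$$
Call a binary vector *even* if its Hamming weight is even. Then $P$ and $Q$ commute exactly if $c(P,Q)$ is even.

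To measure a locally commuting family of Hermitian Pauli operators, each laboratory measures its parts and the outcomes are multiplied. By Hoeffding's inequality, $\mathcal O(\log(2M/\delta)/\xi^2)$ repetitions estimate $M$ such expectation values to accuracy $\xi$, with probability at least $1-\delta$.

**Definition 2.2** (Links). Let $d\in\mathbb F_2^r$ be even and nonzero. A *$d$-link* is a state of a register with one qubit in each laboratory $i$ for which $d_i=1$. Let $X^d$ and $Z^d$ apply $X$ and $Z$, respectively, to all these qubits. They commute, and $c(X^d,Z^d)=d$. The *fidelity* of the link is the probability that both take the value $+1$.

If $d$ has weight two, this is the fidelity with an EPR pair. For weight four, Smolin's bound entangled state [Smo01] is a link of fidelity one. The state $|0\cdots0\rangle$ always has fidelity $\frac12$.

### 2.2 Learning From the Two Ends

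**Definition 2.3** (Learning a channel from its two ends). A sender and a receiver start in a product state. They may perform local quantum operations, keep local quantum memories, and exchange classical messages. In a *query*, the sender passes $n$ qubits to $\mathcal N$ and the receiver obtains the output. No other quantum system travels between them.

A *local stabilizer protocol* is one in which each laboratory only prepares $|0\rangle$, applies Clifford gates, measures Pauli operators, and discards qubits. Classical communication, randomness, and computation are unrestricted.

By sending halves of $n$ EPR pairs, the two ends obtain one copy of the Choi state $\rho$ per query. As in [Car22],
$$2^{-n}\operatorname{tr}[\sigma_a\mathcal N(\sigma_b)]=\operatorname{tr}[(\sigma_b^\top\otimes\sigma_a)\rho],\tag{2.1}$$
where $\sigma_b^\top=\pm\sigma_b$ with a known sign.

For commuting $\sigma_u$ and $\sigma_v$, define the real number
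$$G(u,v)=\operatorname{tr}[\sigma_u\sigma_v\rho]\operatorname{tr}[\sigma_u\rho].$$
Note that $|G(u,v)|=|\rho(u+v)|\,|\rho(u)|$.

**Lemma 2.4** (Locally accessible two-copy data). *The following families are locally commuting.*

1. *All operators $\sigma_x\otimes\sigma_x$. Their expectation values in $\rho^{\otimes2}$ are $\rho(x)^2$.*
2. *For fixed $v$ and fixed even $d$, all operators $\sigma_u\sigma_v\otimes\sigma_u$ with $c(u,v)=d$. Their expectation values in $\rho^{\otimes2}$ are $G(u,v)$.*

*Proof.* In the first family, each pattern has the form $2c(x,y)=0$. In the second, it has the form
$$c(u+v,u'+v)+c(u,u')=c(u,v)+c(v,u')=2d=0.\qquad\square$$

### 2.3 A Counting Lemma

We use Natarajan's multi-valued version of the Sauer–Shelah lemma.

**Lemma 2.5** ([Nat89]; see [SB14, Lemma 29.4]). *Let $N,k\ge1$, and let $\mathcal F$ be a set of functions from a set $B$ with $|B|\le N$ to a finite set $\mathcal Y$. If $|\mathcal F|>(N|\mathcal Y|^2)^k$, then there are $v_1,\dots,v_k\in B$, labels $y_j^0\ne y_j^1$, and functions $f_b\in\mathcal F$ for $b\in\{0,1\}^k$, such that $f_b(v_j)=y_j^{b_j}$ for all $b$ and $j$.*

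## 3 Distilling Links and Measuring With Them

### 3.1 Distillation

We begin with the incomplete Bell measurement, stated for general Pauli operators.

**Lemma 3.1** (Distilling a weak link). *Let $W$ and $U_b$, $b\in I_0\sqcup I_1$, be Hermitian Pauli operators on a distributed register, where $I_0$ and $I_1$ are finite and non-empty. Suppose that the $U_b$ are locally commuting, and that there are distinct even vectors $c_0,c_1$ with $c(U_b,W)=c_a$ for all $b\in I_a$. Set*
$$A_a=\frac1{|I_a|}\sum_{b\in I_a}U_b,\qquad E=W(A_0+A_1)-|A_0-A_1|.$$
*Then a local stabilizer protocol, depending only on these operators, converts any state $\tau$ into a $(c_0+c_1)$-link of fidelity at least $\frac12+\frac14\operatorname{tr}[E\tau]$.*

*Proof.* Let $d=c_0+c_1$. For $a\in\{0,1\}$, let $R_a$ be one of the $U_b$ with $b\in I_a$. Each product $U_bR_a$ with $b\in I_a$ has pattern zero with $W$ and with every $U_{b'}$. The laboratories measure their parts of all these products and so obtain the value $\phi_a\in[-1,1]$ of $A_aR_a$.

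The measured parts commute with each other and with $R_0,R_1,W$, which also commute. We may therefore treat all these operators as jointly distributed random variables. With the convention $\operatorname{sgn}0=1$, define
$$\bar X=\operatorname{sgn}(\phi_0)\operatorname{sgn}(\phi_1)R_0R_1,\qquad \bar Z=\operatorname{sgn}(\phi_0)WR_0 .$$
Then $c(\bar X,\bar Z)=d$.

If $d_i=1$, laboratory $i$ applies a Clifford gate that maps its two anticommuting parts of $\bar X,\bar Z$ to $X,Z$ on one qubit, and keeps that qubit. If $d_i=0$, it measures its two commuting parts and announces the outcomes. These measurements commute with $\bar X$ and $\bar Z$. Afterwards, $\bar X$ and $\bar Z$ have become $\pm X^d$ and $\pm Z^d$ with known signs, which one laboratory removes by a Pauli gate.

Finally, let $w=\min\{|\phi_0|,|\phi_1|\}$. The laboratories keep the link with probability $w$ and otherwise replace it by $|0\cdots0\rangle$. The resulting fidelity is
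$$\frac12+\mathbb E\Big[w\Big(\mathbf 1[\bar X=\bar Z=1]-\frac12\Big)\Big]
=\frac12+\frac14\mathbb E\big[w(\bar X+\bar Z+\bar X\bar Z-1)\big].\tag{3.1}$$

Let $g=\big||\phi_0|-|\phi_1|\big|$. Since $WA_0=|\phi_0|\bar Z$ and $WA_1=|\phi_1|\bar X\bar Z$, we have
$$W(A_0+A_1)\le g+w(\bar Z+\bar X\bar Z),\qquad |A_0-A_1|=g+w(1-\bar X).$$
Subtracting gives $E\le w(\bar X+\bar Z+\bar X\bar Z-1)$, and the claim follows from (3.1). $\square$

The recurrence protocol of [BBP+96] works for links of any even weight. We include the calculation because we need its cost.

**Lemma 3.2** (Purifying links). *Let $\kappa,\eta\in(0,\frac12]$. Given independent, identically prepared $d$-links of fidelity at least $\frac12+\kappa$, a local stabilizer protocol produces a $d$-link of fidelity at least $1-\eta$. It consumes $(\kappa\eta)^{-\mathcal O(1)}$ links in expectation.*

*Proof.* We track the joint values $(x,z)\in\{\pm1\}^2$ of $(X^d,Z^d)$. Let every laboratory holding a qubit apply the Clifford gate that, in the Heisenberg picture, maps $X\mapsto Z$ and $Z\mapsto Y$. The tensor product of the $Y$ operators is $\pm X^dZ^d$. So, after a fixed Pauli correction, this step maps $(x,z)$ to $(z,xz)$. It fixes $(1,1)$ and permutes the other three values cyclically.

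Apply the step zero, one, or two times, uniformly at random. A link of fidelity $F$ then takes each of the other three values with probability $p=(1-F)/3$.

Take two such links and apply CNOT gates from the first to the second in each laboratory. Measure the second link in the $Z$ basis, and keep the first if the product of the outcomes is $+1$. This happens exactly if $z_1=z_2$, which has probability $(F+p)^2+(2p)^2\ge\frac12$. The surviving link has values $(x_1x_2,z_1)$. Its fidelity $F'$ therefore satisfies
$$F'=\frac{F^2+p^2}{(F+p)^2+4p^2},\qquad
\frac{1-F'}{2F'-1}=\frac{2(F+2)}{3(2F+1)}\cdot\frac{1-F}{2F-1}.$$

For $F>\frac12$, we have $F'>\frac12$ and the first factor on the right is at most $\frac56$. The ratio $(1-F)/(2F-1)$ starts at no more than $1/(4\kappa)$ and bounds $1-F$ from above. Hence $\mathcal O(\log(1/\kappa\eta))$ nested rounds suffice. Each round multiplies the expected cost by at most four. $\square$

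### 3.2 Measurement

Links let the laboratories cancel nonzero patterns, in the same way as EPR pairs do in [BDH06].

**Lemma 3.3** (Measuring with links). *Let $d_1,\dots,d_h$ be linearly independent even vectors with span $C$. Let $T\subseteq\mathbb F_2^{2m}$ satisfy $c(u,u')\in C$ for all $u,u'\in T$. Suppose the laboratories have one copy of $\rho$ and, for each $t$, $2m^2$ independent $d_t$-links of fidelity at least $1-\eta$. Then a local stabilizer protocol produces, for all $u\in T$ simultaneously, a $\pm1$-valued sample whose mean is within $4rm^2\eta$ of $\rho(u)$.*

*Proof.* Choose a basis $e_1,\dots,e_\ell\in T$ of the span of $T$. For each of the at most $2m^2$ pairs $p<p'$, expand $c(e_p,e_{p'})$ in the basis $d_1,\dots,d_h$. For each $d_t$ that occurs, take a fresh $d_t$-link, assign its $X^{d_t}$ to $p$, and assign its $Z^{d_t}$ to $p'$.

Let $L_p$ be the product of the operators assigned to $p$. Then $c(L_p,L_{p'})=c(e_p,e_{p'})$. For $u=\sum_p\alpha_pe_p$, let $L_u=\prod_pL_p^{\alpha_p}$. By additivity of patterns, the Hermitian operators $\sigma_u\otimes L_u$ are locally commuting, and the laboratories measure them.

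The expectation value of $\sigma_u\otimes L_u$ is $\rho(u)\langle L_u\rangle$. Since $L_u$ is a product of the commuting observables $X^{d_t},Z^{d_t}$ on at most $2rm^2$ links, a union bound gives $\langle L_u\rangle\ge1-4rm^2\eta$. $\square$

## 4 Large Pauli Correlations Are Locally Compatible or Distillable

Fix an $m$-qubit state $\rho$ shared among $r$ laboratories, and set
$$\gamma=\frac{\varepsilon^3}{12},\qquad \xi=\frac{\gamma^2}{16},\qquad k=\Big\lceil\frac{16}{\gamma^2}\Big\rceil .$$
So that a learner can carry out the constructions, we work with approximate magnitudes. Let $q$ be any function with
$$|q(x)-\rho(x)^2|\le\xi\quad\text{for all }x,\tag{4.1}$$
and note that $\xi\le\varepsilon^4/64$. Define
$$S=\{x:\ q(x)\ge 3\varepsilon^2/4\}.$$
This set contains every $x$ with $|\rho(x)|\ge\varepsilon$, and all its elements satisfy $\rho(x)^2\ge\varepsilon^2/2$.

Call $u,v\in S$ *adjacent* if $\sigma_u$ and $\sigma_v$ commute and $q(u+v)\ge\varepsilon^4/32$. Every element is adjacent to itself. Adjacent elements have $|\rho(u+v)|\ge\varepsilon^2/8$, and hence
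$$|G(u,v)|\ge\gamma.\tag{4.2}$$
Elements that commute but are not adjacent have $|\rho(u+v)|\le\varepsilon^2/4$.

### 4.1 Splitting Into Correlated Sets

**Lemma 4.1.** *From $q$ one can compute a partition of $S$ into at most $(2m+1)^{4/\varepsilon^2}$ sets $T$, and for each of them a set $B_T\subseteq S$ with $|B_T|\le2m$, such that $T\subseteq\operatorname{span}B_T$ and every $u\in T$ is adjacent to every $v\in B_T$.*

*Proof.* For $S'\subseteq S$, let $\alpha(S')$ be the largest size of a subset of $S'$ in which no two distinct elements are adjacent. Given such a subset $\{x_1,\dots,x_\ell\}$ of $S$, let $H=\sum_j\operatorname{sgn}(\rho(x_j))\sigma_{x_j}$. Anticommuting pairs cancel in $H^2$, so
$$\frac{\ell^2\varepsilon^2}2\le\operatorname{tr}[H\rho]^2\le\operatorname{tr}[H^2\rho]\le\ell+\frac{\ell^2\varepsilon^2}4 .$$
Thus $\alpha(S)\le4/\varepsilon^2$.

We show by induction on $\alpha(S')$ that every $S'\subseteq S$ has a partition of the required kind with at most $(2m+1)^{\alpha(S')}$ parts. This is clear for the empty set. Otherwise, choose a basis $B\subseteq S'$ of the span of $S'$. The elements of $S'$ that are adjacent to all of $B$ form one part $T$, with $B_T=B$.

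Assign each remaining element to some $v\in B$ to which it is not adjacent. The set $S'_v$ assigned to $v$ does not contain $v$, and $v$ can be added to any pairwise non-adjacent subset of it. Hence $\alpha(S'_v)\le\alpha(S')-1$. By induction, the total number of parts is at most
$$1+2m(2m+1)^{\alpha(S')-1}\le(2m+1)^{\alpha(S')}.\qquad\square$$

### 4.2 Few Sign Vectors

For the rest of this section, $\langle\cdot\rangle$ denotes the expectation value in $\rho^{\otimes2}$. We will use the next lemma twice.

**Lemma 4.2.** *Given $u_b\in\mathbb F_2^{2m}$ for $b\in\{0,1\}^k$, define*
$$D_j=2^{-k}\sum_b(-1)^{b_j}\,\sigma_{u_b}\otimes\sigma_{u_b},\qquad 1\le j\le k.$$
*From $q$ one can compute an index $j$ with $\langle|D_j|\rangle\le\gamma/2$.*

*Proof.* The operators $\sigma_{u_b}\otimes\sigma_{u_b}$ commute. On a joint eigenvector, their eigenvalues define a function $\{0,1\}^k\to\{\pm1\}$, and the eigenvalues of $D_1,\dots,D_k$ are $k$ different Fourier coefficients of this function. Bessel's inequality gives $\sum_jD_j^2\le\mathbb 1$. Thus $\langle D_j^2\rangle\le1/k$ for some $j$.

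Each $D_j^2$ is an average of operators $\pm\sigma_x\otimes\sigma_x$ with known signs. By (4.1), $q$ determines $\langle D_j^2\rangle$ up to error $\xi$. The index with the smallest estimate satisfies
$$\langle|D_j|\rangle^2\le\langle D_j^2\rangle\le\frac1k+2\xi\le\frac{\gamma^2}4.\qquad\square$$

Define the *sign vector* of $u\in T$ as $(\operatorname{sgn}G(u,v))_{v\in B_T}$.

**Lemma 4.3.** *Each part $T$ from Lemma 4.1 has at most $(8m)^k$ distinct sign vectors.*

*Proof.* Otherwise, Lemma 2.5 gives $v_1,\dots,v_k\in B_T$ and elements $u_b\in T$ with $\operatorname{sgn}G(u_b,v_j)=(-1)^{b_j}$. The operator $\sigma_{v_j}\otimes\mathbb 1$ commutes with $D_j$. By (4.2), for every $j$,
$$\gamma\le2^{-k}\sum_b(-1)^{b_j}G(u_b,v_j)=\big\langle D_j(\sigma_{v_j}\otimes\mathbb 1)\big\rangle\le\langle|D_j|\rangle .$$
This contradicts Lemma 4.2. $\square$

### 4.3 The Dichotomy

Let
$$K=(2m+1)^{4/\varepsilon^2}\,(8m)^k\,(2m\,4^r)^k=(2^rm)^{\mathcal O(\varepsilon^{-6})}.$$

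**Proposition 4.4.** *Let $d_1,\dots,d_h$, with $h\ge0$, be linearly independent even vectors with span $C$. From $q$ and the sign vectors, one can compute one of the following:*

**(a)** *A partition of $S$ into at most $K$ classes, such that $c(u,u')\in C$ whenever $u$ and $u'$ lie in the same class.*

**(b)** *An even vector $d\notin C$ and a local stabilizer protocol that takes two copies of $\rho$ and one $d_t$-link for each $t\le h$, and outputs a $d$-link. If the input links have fidelity at least $1-\eta$, then the output has fidelity at least $\frac12+\frac\gamma4-h\eta$.*

*Proof.* Divide each part $T$ into *cells* according to the sign vector. For $u$ in a cell of $T$, define
$$f_u:B_T\to\mathbb F_2^r/C,\qquad f_u(v)=c(u,v)+C.$$

*Case 1: in every cell, there are at most $(2m4^r)^k$ distinct functions $f_u$.* Divide each cell into classes according to $f_u$. By Lemmas 4.1 and 4.3, this gives at most $K$ classes. If $f_u=f_{u'}$, then $c(u+u',v)\in C$ for all $v\in B_T$, and hence for all $v\in\operatorname{span}B_T$. Taking $v=u'$ gives $c(u,u')\in C$. This is (a).

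*Case 2: some cell has more distinct functions.* Lemma 2.5 gives $v_1,\dots,v_k\in B_T$, cosets $y_j^0\ne y_j^1$, and elements $u_b$ of that cell with $c(u_b,v_j)\in y_j^{b_j}$. Choose $j$ by Lemma 4.2 and write $v=v_j$.

All $u_b$ have the same sign vector. By (4.2), there is therefore a known $s\in\{\pm1\}$ with
$$s\,G(u_b,v)\ge\gamma\quad\text{for all }b.$$
Choose representatives $c_a\in y_j^a$. They are even, because $\sigma_{u_b}$ commutes with $\sigma_v$ and $C$ consists of even vectors. Moreover, $d=c_0+c_1\notin C$. Write
$$c(u_b,v)=c_{b_j}+\sum_{t\le h}\beta_t(b)\,d_t,\qquad \beta_t(b)\in\{0,1\}.$$
On the two copies and the $h$ links, define
$$U_b=\sigma_{u_b}\otimes\sigma_{u_b}\otimes\bigotimes_t(X^{d_t})^{\beta_t(b)},\qquad
W=s\,\sigma_v\otimes\mathbb 1\otimes\bigotimes_tZ^{d_t}.$$
The $U_b$ are locally commuting, and $c(U_b,W)=c_{b_j}$. So Lemma 3.1 applies with $I_a=\{b:b_j=a\}$. It remains to bound the expectation value of the operator $E$ in that lemma.

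Let $E'$ be obtained from $E$ by replacing every link observable by $1$. After this replacement, $A_0-A_1=2D_j$, so
$$\langle E'\rangle=2\cdot2^{-k}\sum_bs\,G(u_b,v)-2\langle|D_j|\rangle\ge2\gamma-\gamma=\gamma .$$

The observables $\sigma_{u_b}\otimes\sigma_{u_b}$, $\sigma_v\otimes\mathbb 1$, $X^{d_t}$, and $Z^{d_t}$ all commute. Under their joint distribution, $E=E'$ except with probability at most $h\eta$. Both $E$ and $E'$ take values in $[-2,2]$, since $|A_0+A_1|+|A_0-A_1|\le2$. Hence $E$ has expectation value at least $\gamma-4h\eta$, and Lemma 3.1 gives (b). $\square$

*Proof of Theorem 1.2.* Apply Proposition 4.4 with $r=2$, $h=0$, and $q(x)=\rho(x)^2$. In case (a), the classes are locally commuting. In case (b), we have $d=(1,1)$, and the fidelity is at least $\frac12+\frac\gamma4=\frac12+\frac{\varepsilon^3}{48}$. $\square$

## 5 Efficient Pauli Transfer Matrix Learning From the Two Ends

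Proposition 4.4 uses only the numbers $\rho(x)^2$ and the signs of $G(u,v)$. By Lemma 2.4, both can be measured before any link is available.

*Proof of Theorem 1.3.* The protocol has four steps.

**Step 1: Magnitudes.** Measure the first family of Lemma 2.4 on $\mathcal O(m/\xi^2)$ pairs of copies. This gives a function $q$ satisfying (4.1), except with probability $\frac1{20}$.

**Step 2: Sign vectors.** Compute the partition of Lemma 4.1. For each part $T$, each $v\in B_T$, and each even $d$, measure the second family of Lemma 2.4 on $\mathcal O(m/\gamma^2)$ pairs of copies. This takes at most $(2m+1)^{4/\varepsilon^2}\cdot2m\cdot2^r$ settings.

There are at most $16^m$ pairs $(u,v)$. So, except with probability $\frac1{20}$, all required values $G(u,v)$ are estimated to within $\gamma/2$. By (4.2), this determines the sign vectors. From now on, assume that Steps 1 and 2 have succeeded.

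**Step 3: Choosing the links.** This step is classical. Start with $h=0$ and apply Proposition 4.4. Whenever it returns (b), record the protocol, set $d_{h+1}=d$, increase $h$, and repeat. The even vectors form a space of dimension $r-1$. So (b) occurs at most $r-1$ times, and we end with a partition as in (a).

The recorded protocols produce links recursively. To make a weak $d_t$-link, first make links of types $d_1,\dots,d_{t-1}$, purified by Lemma 3.2 to fidelity at least $1-\gamma/(8r)$. Then run the $t$-th protocol. The result has fidelity at least $\frac12+\frac\gamma8$. We use fresh copies of $\rho$ throughout, so the weak links of each type are independent and identically prepared.

Let $N_t$ be the expected number of copies consumed for one weak $d_t$-link. By Lemma 3.2,
$$N_t\le2+(r/\gamma)^{\mathcal O(1)}(N_1+\dots+N_{t-1}),$$
and hence $N_t\le(r/\gamma)^{\mathcal O(r)}$.

**Step 4: Estimation.** For each of the at most $K$ classes, apply Lemma 3.3 independently $\mathcal O(m/\varepsilon^2)$ times, with links purified to $\eta=\varepsilon/(8rm^2)$. The bias of each sample is at most $\varepsilon/2$. Except with probability $\frac1{20}$, all empirical means are within $\varepsilon/2$ of their expectations. Output these means for $x\in S$. For $x\notin S$, output $0$, which is within $\varepsilon$ of $\rho(x)$.

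**Cost.** Each link in Step 4 costs $(rm/\gamma)^{\mathcal O(1)}(r/\gamma)^{\mathcal O(r)}$ copies in expectation. The expected total is therefore at most
$$K\cdot(rm/\gamma)^{\mathcal O(1)}(r/\gamma)^{\mathcal O(r)}=r^{\mathcal O(r)}(2^rm)^{\mathcal O(\varepsilon^{-6})}.$$
Stop with an arbitrary output if twenty times this bound is exceeded, or if a classical construction fails. By Markov's inequality and a union bound, all estimates are correct with probability at least $\frac45$. Repeating $\mathcal O(\log(2/\delta))$ times and taking entrywise medians gives success probability at least $1-\delta$. $\square$

*Proof of Theorem 1.1.* Apply Theorem 1.3 to the Choi state, with $m=2n$ and $r=2$, and use (2.1). $\square$

**Remark 5.1** (Predicting expectation values). By [Car22, Corollary 3.2], $\varepsilon$-accurate PTM entries determine $\operatorname{tr}[O\mathcal N(\tau)]$ to within $\varepsilon s_\tau\sqrt{s_O}\,\|O\|$, where $s_\tau$ and $s_O$ count the nonzero Pauli coefficients of the input state and the observable. For constant sparsity, norm, and accuracy, all these values can thus be learned from the two ends with polynomially many queries.

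**Remark 5.2** (Entanglement-breaking channels). If $\mathcal N$ is promised to be entanglement-breaking, as are the hard instances in [Car22], then $\mathcal O(n/\varepsilon^4)$ queries suffice. Magnitudes of accuracy $\varepsilon^2/4$ are enough to define $S$. There is a separable state $\tau$ with $\tau(x)^2\ge\varepsilon^2/2$ on $S$, because the Choi state is one. The two ends can find such a state by search, prepare it with shared randomness, and use it as the mimicking state of [KGKB24, CGY24]. That is, they measure all $\sigma_x\otimes\sigma_x$ on $\rho\otimes\tau$ and divide the estimates by $\tau(x)$.

## 6 Lower Bounds and Limitations

### 6.1 Both Ends Need a Quantum Memory

We say that the sender has no quantum memory if every input is a pure state chosen, possibly at random, from classical information alone. The receiver has no quantum memory if every output is measured on arrival and only the outcome is kept. The next bound is a direct application of the likelihood ratio method of [CCHL21].

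**Proposition 6.1.** *Let $\varepsilon\le\frac16$. If the sender or the receiver has no quantum memory, then learning the PTM from the two ends, to accuracy $\varepsilon$ and with probability $\frac23$, requires $\Omega(2^n/\varepsilon^2)$ queries.*

*Proof.* Let $P$ be a uniformly random non-identity Pauli string with a random sign. Consider the channels
$$\mathcal N_P^{\rm out}(\tau)=\operatorname{tr}[\tau]\,\frac{\mathbb 1+3\varepsilon P}{2^n},\qquad
\mathcal N_P^{\rm in}(\tau)=\frac{\operatorname{tr}[\tau]\mathbb 1+3\varepsilon\operatorname{tr}[P\tau]Z_1}{2^n}.$$
Each differs from the completely depolarizing channel by $3\varepsilon$ in one PTM entry, so a learner can distinguish it from that channel.

If the receiver has no memory, use $\mathcal N_P^{\rm out}$. The input is discarded, so the protocol reduces to adaptive measurements on single outputs. We may take these to have rank one, and we write $\psi_t$ for the unit vector observed in query $t$. Set $z_t=1$.

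If the sender has no memory, use $\mathcal N_P^{\rm in}$, and write $\psi_t$ for the input of query $t$. The output can be prepared from a classical bit $z_t\in\{\pm1\}$ with mean $3\varepsilon\langle\psi_t|P|\psi_t\rangle$. Revealing this bit can only help the learner.

In both cases, a transcript of $N$ queries has likelihood ratio $\prod_t(1+3\varepsilon z_t\langle\psi_t|P|\psi_t\rangle)$ relative to the depolarizing channel. By Jensen's inequality and the symmetry $P\mapsto-P$, its average over $P$ is at least
$$\exp\Big(\frac12\sum_t\mathbb E\ln\big(1-9\varepsilon^2\langle\psi_t|P|\psi_t\rangle^2\big)\Big)\ge1-\frac{9N\varepsilon^2}{2^n+1}.$$
Here we used $\ln(1-y)\ge-2y$ for $0\le y\le\frac14$, and $\mathbb E\langle\psi|P|\psi\rangle^2=1/(2^n+1)$. The total variation distance between the two transcript distributions is thus at most $9N\varepsilon^2/(2^n+1)$. It must be at least $\frac13$. $\square$

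### 6.2 The Exponent in the Dichotomy Must Grow

**Proposition 6.2.** *For every $n$, there is an $n$-qubit Pauli channel whose Choi state $\rho$ has both of the following properties.*

1. *No local stabilizer protocol converts any number of copies of $\rho$ into a pair of qubits with EPR fidelity above $\frac12$, even with postselection.*
2. *For $1\le j\le n$ and $\varepsilon=(\sqrt2-1)^{2j}$, every partition of $\{x:|\rho(x)|\ge\varepsilon\}$ into locally commuting sets has at least $\binom{2n+1}{2j}\big/\binom{2n+1}{j}$ parts.*

The channel applies independent Majorana errors at a self-dual rate; the proof is in Appendix A. For fixed $j$, the lower bound is of order $n^j$. So the optimal exponent in Theorem 1.2 lies between $\Omega(\log(1/\varepsilon))$ and $\mathcal O(\varepsilon^{-6})$. This limits the dichotomy and is not a lower bound for the learning problem.

## A Additional Proofs

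### A.1 A Correlation Inequality

Let $\lambda=\sqrt2-1$. For $a\in\mathbb F_2^N$ and $L\subseteq\mathbb F_2^N$, define
$$\Lambda_a(L)=\sum_{y\in L}(-1)^{a\cdot y}\lambda^{|y|},\qquad\Lambda=\Lambda_0,$$
where $|y|$ is the Hamming weight. Let $\pi(e)=\prod_i\frac12(1+\lambda(-1)^{e_i})$, so that $\lambda^{|y|}=\sum_e\pi(e)(-1)^{e\cdot y}$. For a subspace $L$, summing over a coset gives
$$\Lambda_a(u+L)=|L|\sum_{e\in a+L^\perp}\pi(e)(-1)^{(a+e)\cdot u}.\tag{A.1}$$
In particular, $\Lambda_a(L)>0$. Since $(1-\lambda)/(1+\lambda)=\lambda$, the case $a=u=0$ is the self-dual form of the MacWilliams identity:
$$\Lambda(L)=|L|\Big(\frac{1+\lambda}2\Big)^N\Lambda(L^\perp).\tag{A.2}$$

The following is a form of the Griffiths–Ginibre inequalities. We include the usual proof by duplicated variables [Gin70].

**Lemma A.1.** *For subspaces $L\subseteq L'$ and all $a,u$,*
$$\frac{\Lambda_a(u+L)}{\Lambda_a(L)}\le\frac{\Lambda(u+L')}{\Lambda(L')}.$$

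*Proof.* Expand $\Lambda_a(L)\Lambda(u+L')-\Lambda_a(u+L)\Lambda(L')$ by (A.1), with variables $e\in a+L^\perp$ and $e'\in L'^\perp\subseteq L^\perp$. Substituting $f=e+e'$ gives
$$|L||L'|\sum_{f\in a+L^\perp}\big(1-(-1)^{(a+f)\cdot u}\big)\sum_{e'\in L'^\perp}\pi(e')\pi(e'+f)(-1)^{e'\cdot u}.$$
The $i$-th factor of $\pi(e')\pi(e'+f)$ is either $\frac14(1+\lambda^2+2\lambda(-1)^{e'_i})$ or $\frac14(1-\lambda^2)$. So the inner summand is a nonnegative combination of characters of $e'$. The sum of a character over a subspace is nonnegative, and hence so is the whole expression. $\square$

### A.2 Proof of Proposition 6.2

**The channel.** Let $g_1,\dots,g_{2n+1}$ be pairwise anticommuting $n$-qubit Pauli strings. For even $y\in\mathbb F_2^{2n+1}$, let $P_y$ be the Pauli string proportional to $\prod_ig_i^{y_i}$. Then $P_y$ and $P_{y'}$ anticommute exactly if $y\cdot y'=1$. This form is nondegenerate on the $4^n$ even vectors, so every Pauli string equals $P_y$ for exactly one even $y$.

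Let $\mathcal N$ conjugate by each $g_i$ independently with probability $(1-\lambda)/2$. Then $\mathcal N(P_y)=\lambda^{|y|}P_y$, and the Choi state is
$$\rho=4^{-n}\sum_{y\text{ even}}\lambda^{|y|}W_y,\qquad W_y=P_y^\top\otimes P_y .$$
These operators satisfy $W_yW_{y'}=W_{y+y'}$. For $\ell$ copies, we use the same notation with $y\in\mathbb F_2^N$, where $N=(2n+1)\ell$ and $y$ is even on each block.

**Property 1.** Fix all random choices and measurement outcomes of a protocol, treating discarded qubits as measured. It suffices to bound the fidelity $F$ in each such branch of positive probability.

In a branch, each laboratory applies a linear map to one output qubit, and the vectorization of this map is proportional to a stabilizer state. Up to Clifford gates on each side, a bipartite stabilizer state is a product of EPR pairs and states $|0\rangle$ [FCY+04]. So each map either has rank one or is proportional to the decoding map of a stabilizer code with one logical qubit. If either map has rank one, the output is a product state and $F\le\frac12$.

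Otherwise, let $\mathcal S_0$ be the product of the two stabilizer groups. Let $\mathcal S$ be generated by $\mathcal S_0$ and the logical operators $X\otimes X$ and $Z\otimes Z$, so that $\mathcal S_0$ has index four in $\mathcal S$. Then
$$F=\frac14\cdot\frac{\sum_{g\in\mathcal S}\operatorname{tr}[g\rho^{\otimes\ell}]}{\sum_{g\in\mathcal S_0}\operatorname{tr}[g\rho^{\otimes\ell}]}.$$
Only elements of the form $\pm W_y$ contribute. Their labels $y$ form subspaces $D$ and $D_0$, for $\mathcal S$ and $\mathcal S_0$ respectively, with $|D/D_0|\le4$. Their signs form a character of $D$, which we write as $(-1)^{a\cdot y}$. Hence
$$4F=\frac{\Lambda_a(D)}{\Lambda_a(D_0)}=\sum_{u}\frac{\Lambda_a(u+D_0)}{\Lambda_a(D_0)},\tag{A.3}$$
where $u$ runs over representatives of $D/D_0$. By Lemma A.1 with $L'=\mathbb F_2^N$, each term is at most one. So $F\le\frac12$ if $|D/D_0|\le2$.

Suppose that $|D/D_0|=4$. Then the sender's parts of the four cosets are the four logical Pauli operators, up to stabilizers and phases. Since $y\cdot y'$ records whether these parts anticommute, $D\cap D^\perp=D_0$. Consequently, the four cosets $u+D^\perp$ partition $D+D^\perp=D_0^\perp$.

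Apply Lemma A.1 to (A.3), once with $L'=D_0$ and once with $L'=D^\perp$. Using (A.2), we get
$$4F\le\frac{\Lambda(D)}{\Lambda(D_0)},\qquad
4F\le\frac{\Lambda(D_0^\perp)}{\Lambda(D^\perp)}=4\,\frac{\Lambda(D_0)}{\Lambda(D)}.$$
Multiplying the two inequalities gives $16F^2\le4$, so $F\le\frac12$.

**Property 2.** The $\binom{2n+1}{2j}$ operators $W_y$ with $|y|=2j$ have expectation value $\varepsilon$. A locally commuting set of them corresponds to a family of $2j$-element subsets of $\{1,\dots,2n+1\}$ whose pairwise intersection sizes lie in $\{0,2,\dots,2j-2\}$. By the Ray-Chaudhuri–Wilson theorem [RW75], a family of equal-sized subsets of an $M$-element set with $j$ allowed intersection sizes has at most $\binom Mj$ members. Dividing gives the stated bound. $\square$
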